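# Exact Convex Relaxation of AC Conductor Sizing in Radial Distribution Networks Under a Flow-Angle Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper shows that sizing a radial distribution network under the exact AC equations is a convex problem in logarithmic variables when a flow-angle condition D1 holds. The network is balanced and has a fixed topology and constant-power demands. D1 holds whenever all nodes consume, and it admits limited reverse active or reactive flow. Under D1, the joint continuous choice of impedances, ratings, regulator ranges and demand levels, over any number of scenarios, has an exact relaxation as a geometric program. For one scenario without regulators in which every line carries flow, D1 is also necessary for this convexity. Two guarantees follow for discrete equipment under D1. Rounding gives an AC-feasible design within a catalog-dependent factor κ of the optimum. For reinforcing a network that has load flow solutions, a greedy rule gives an AC-feasible design within a logarithmic factor of the cheapest design with a prescribed margin. Both factors are essentially optimal unless P = NP. If D1 may fail on one line in one scenario, even feasibility is strongly NP-hard.**

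***Index Terms*—AC power flow, conductor sizing, convex relaxation, distribution network planning, geometric program (GP).**

## NOMENCLATURE

*Sets*

| | |
|---|---|
| $\mathcal N_i$, $\mathcal N_i^+$ | Nodes of the subtree from node $i$, with and without $i$. |
| $\mathcal K_i$ | Impedance components of line $i$. |
| $\mathcal T$ | Scenarios, $T$ in number. |
| $\mathcal R$, $\tilde{\mathcal R}$ | Design regions of the AC problem and of its relaxation. |

*Parameters*

| | |
|---|---|
| $d_{imt}$ | Complex demand of pattern $m$ at node $i$ in scenario $t$. |
| $u_k$ | Direction of impedance component $k$. |
| $v_0$, $\underline v_i$, $\bar v$ | Squared root voltage and squared voltage limits. |

*Variables*

| | |
|---|---|
| $\rho_k$, $w_m$ | Size of impedance component $k$ and level of pattern $m$. |
| $\sigma_i$ | Reciprocal of the largest squared regulator ratio. |
| $a_i$, $b_i$ | Reciprocals of the squared current and capacity ratings. |
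| $\xi$ | Design vector $(\rho,w,\sigma,a,b)$. |
| $F_i$, $\ell_i$ | Forward flow at the receiving end, and squared current. |
| $v_i$, $y_i$, $\tau_i$ | Squared voltage, its reciprocal, and squared regulator ratio. |

## I. INTRODUCTION

Congestion in a distribution network is relieved either by rescheduling demand or by strengthening the network. The first remedy is an AC optimal power flow (OPF) problem with given impedances. The second is a planning problem in which the impedances are unknown.

For radial networks, the AC OPF can be relaxed to a second-order cone program (SOCP) [1], [2]. Sufficient conditions for exactness are given in [3], [4]. Huang, Wu, Wang and Zhao [5] proved exactness with line limits, and convexity of the feasible sub-injection region, under a condition C1 on the flow directions. These results concern a fixed network. When the impedances vary, they multiply the flows and currents, and the relaxation is no longer convex.

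Conductor sizing has therefore been treated by dynamic programming on simplified models [6], by mixed-integer linear approximation [7], and by mixed-integer conic programming [8]. These methods either approximate the AC equations or have no polynomial bound on their running time. The general scheme of [9] applies to trees, but it permits small constraint violations and its size is exponential in the number of scenarios. The approximation algorithms of [10] select demands on a fixed network.

This paper shows that a slight strengthening of C1, denoted D1, makes the planning problem itself convex. The contributions are as follows.

(a) Under D1, continuous AC planning over any number of scenarios is solved exactly by a GP. Joint chance constraints are also convex for log-normal and related demands.

(b) For one scenario without regulators in which every line carries flow, D1 is necessary and sufficient for logarithmic convexity of the design region.

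(c) Under D1, two approximation algorithms for discrete equipment return exactly AC-feasible designs, and matching hardness bounds are proved.

(d) Without D1, feasibility is strongly NP-hard even for continuous sizes.

Several tools are borrowed. The recovery of an AC solution by a monotonic series is adapted from [5]. Related iterations appear in [11], and in [12] for general monotone polynomial systems. GPs are classical for wire sizing in linear RC trees [13] and have been used for gas pipeline trees [14]. Submodularity has been used for voltage control in a linearized model [15]. No earlier exact convex formulation of AC sizing is known to the author.

Section II introduces the relaxation and proves convexity. Section III treats exactness and the necessity of D1. Section IV deals with discrete equipment. Section V derives the hardness results from a star network, and Section VI concludes.

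## II. CONVEXITY AND CONVEX RELAXATION OF AC PLANNING

### A. Convex Relaxation

The network is a balanced tree without shunt admittances, with root 0 and nodes $1,\dots,n$. Line $i$ joins node $i$ to its parent $\pi(i)$. The upper voltage limit is common to all nodes, and $0<\underline v_i<v_0<\bar v$. Vector inequalities, products and powers are componentwise.

A design is a nonnegative vector $\xi=(\rho,w,\sigma,a,b)$ with $0<\sigma_i\le1$. The impedance of line $i$ is

$$z_i=\sum_{k\in\mathcal K_i}\rho_ku_k .\tag{1}$$

The $u_k$ are fixed unit complex numbers in the closed first quadrant. The sets $\mathcal K_i$ are disjoint and may be empty. Taking the two directions $1$ and $\mathrm j$ makes resistance and reactance independent variables.

The demand at node $i$ in scenario $t$ is $\sum_mw_md_{imt}$. A pattern $m$ may represent one customer, the conventional load, or a fleet of electric vehicles (EVs) with a given charging profile. Its lossless flow on line $i$ is

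$$\hat F_{imt}=\sum_{h\in\mathcal N_i}d_{hmt}.$$

An ideal, continuously adjustable regulator at the sending end of line $i$ multiplies the squared voltage by $\tau_i\in[1,1/\sigma_i]$. A line without a regulator has $\sigma_i=1$.

The planning problem uses the branch flow model [2]. Constraints (3)–(7) are imposed for every line and scenario, and the index $t$ is suppressed. The design is common to all scenarios.

$$\textbf{PLAN:}\quad\min_{\xi\in\mathcal X,\ \ell,\,v,\,\tau}\ f(\xi,\ell)\tag{2}$$

s.t.

$$F_i=\sum_mw_m\hat F_{im}+\sum_{h\in\mathcal N_i^+}z_h\ell_h,\tag{3}$$

$$\tau_iv_{\pi(i)}=v_i+\Delta_i,\qquad\Delta_i=2\,\mathrm{Re}(\bar z_iF_i)+|z_i|^2\ell_i,\tag{4}$$

$$\ell_iv_i=|F_i|^2,\tag{5}$$

$$1\le\tau_i\le1/\sigma_i,\qquad0<v_i\le\bar v,\tag{6}$$

$$a_i\ell_i\le1,\qquad b_i|F_i|^2\le1,\qquad\underline v_i/v_i\le1.\tag{7}$$

A solution of (3)–(6) is called a *load flow solution*. The cost $f$ and the set $\mathcal X$ of available designs are specified in Section III-A.

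The proposed condition involves only the data.

**D1:** For every scenario $t$ and line $i$, any two numbers $\alpha,\beta$ in the set

$$\{\hat F_{imt}\}_m\ \cup\ \{u_k:\ k\in\mathcal K_h,\ h\in\mathcal N_i\}\tag{8}$$

satisfy $\mathrm{Re}(\bar\alpha\beta)\ge0$.

The set (8) lists the phasors that add up to the sending-end flow of line $i$. D1 says that no two of them form an obtuse angle. It holds whenever all $d_{imt}$ have nonnegative real and imaginary parts.

Substitute (1) and (3) into $|F_i|^2$ and $\Delta_i$, and expand. Every coefficient is a positive multiple of some $\mathrm{Re}(\bar\alpha\beta)$ with $\alpha,\beta$ in (8). Hence, *under D1, $|F_i|^2$ and $\Delta_i$ are polynomials in $(\rho,w,\ell)$ with nonnegative coefficients.*

Let $y_i=1/v_i$, with $y_0=1/v_0$ fixed, and let $x=(\ell,y)$ collect the states of all scenarios. Define a map $H(\xi,x)$ by

$$H_i^\ell=y_i|F_i|^2,\qquad H_i^y=\max\{1/\bar v,\ \sigma_iy_{\pi(i)}(1+y_i\Delta_i)\}.\tag{9}$$

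Let $g(\xi,x)$ list the left sides of (7), namely $a_i\ell_i$, $b_i|F_i|^2$ and $\underline v_iy_i$. The relaxation is

$$\textbf{GP:}\quad\min_{\xi\in\mathcal X,\ x\ge0}f(\xi,\ell)\quad\text{s.t.}\quad H(\xi,x)\le x,\quad g(\xi,x)\le1.\tag{10}$$

Unlike the SOCP, it relaxes the voltage equation as well as the current equation.

### B. Convexity of Design Region

The design regions of the two problems are

$$\mathcal R=\{\xi:\ \text{(3)–(7) have a solution}\},$$

$$\tilde{\mathcal R}=\{\xi:\ H(\xi,x)\le x\text{ and }g(\xi,x)\le1\text{ for some }x\ge0\}.$$

The region $\mathcal R$ is not convex in the ordinary sense. For one line with $z=\rho u$, demand $wu$, $v_0=1$ and $\underline v=0.95^2$, the voltage limit reads $\rho w\le0.0475$.

A set is *log-convex* if it contains $\xi^{1-\theta}\xi'^{\,\theta}$ for all its points $\xi,\xi'$ and all $0<\theta<1$. Its positive part is then convex in the variables $\log\xi$. A set of designs is *down-closed* if it contains every design below one of its points. For $\mathcal R$, this means that an upgrade or a demand reduction never causes a violation.

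**Proposition 1:** If D1 holds, then $\mathcal R=\tilde{\mathcal R}$, and this set is log-convex and down-closed.

The proof rests on the following lemma.

**Lemma 1:** Let D1 hold and fix $\xi$.

1. Every load flow solution satisfies $H(\xi,x)\le x$.
2. If some $x\ge0$ satisfies $H(\xi,x)\le x$, the series
$$x^{(0)}=0,\qquad x^{(k+1)}=H(\xi,x^{(k)})\tag{11}$$
increases to a load flow solution $x^*(\xi)$, and $x^*(\xi)\le x$ for every such $x$.

*Proof:* Equation (5) says $\ell_i=H_i^\ell$. Multiplying (4) by $y_iy_{\pi(i)}$ gives the equivalent equation

$$\tau_iy_i=y_{\pi(i)}(1+y_i\Delta_i).\tag{12}$$

Since $\sigma_i\tau_i\le1$ and $y_i\ge1/\bar v$, it follows that $H_i^y\le y_i$. This proves part 1.

Under D1, $H$ is continuous, nonnegative and nondecreasing on the nonnegative orthant. Starting from $0\le x^{(1)}$ and $0\le x$, induction gives

$$x^{(0)}\le x^{(1)}\le x^{(2)}\le\dots\le x.$$

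The limit $x^*$ is a fixed point of $H$. It therefore satisfies (5) and $0<v_i\le\bar v$.

At $x^*$, define $\tau_i$ by (12). Then (4) holds, and $\tau_i\le1/\sigma_i$ by (9). If the second term attains the maximum in (9), then $\tau_i=1/\sigma_i\ge1$. Otherwise $y_i=1/\bar v\le y_{\pi(i)}$, and $\Delta_i\ge0$ gives $\tau_i\ge1$. Thus (6) holds. ∎

*Proof of Proposition 1:* Part 1 of the lemma gives $\mathcal R\subseteq\tilde{\mathcal R}$. Conversely, let $x$ certify that $\xi\in\tilde{\mathcal R}$. Since $g$ is nondecreasing, $g(\xi,x^*(\xi))\le g(\xi,x)\le1$, so $\xi\in\mathcal R$.

Both $H$ and $g$ are nondecreasing in $\xi$. The same $x$ therefore certifies every smaller design, and the region is down-closed.

By Hölder's inequality, a polynomial $p$ with nonnegative coefficients satisfies

$$p(\zeta^{1-\theta}\zeta'^{\,\theta})\le p(\zeta)^{1-\theta}p(\zeta')^\theta\qquad(\zeta,\zeta'\ge0).$$

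The same holds for a maximum of such polynomials. Hence the constraints $H\le x$ and $g\le1$ are preserved by geometric interpolation of the pairs $(\xi,x)$. This proves log-convexity. ∎

## III. EXACTNESS ANALYSIS

### A. Exactness of Convex Relaxation

A *posynomial* is a sum of monomials with positive coefficients and real exponents. Assume the following.

- Each coordinate of $\xi$ is either fixed or a positive variable.
- $\mathcal X$ is described by posynomial inequalities $p\le1$ and monomial equalities. Auxiliary positive variables, such as cross sections, are allowed.
- $f$ is a posynomial in which the currents have nonnegative exponents.

For example, $f$ may add investment costs, the cost $\sum_tc_t\sum_i\mathrm{Re}(z_i)\ell_{it}$ of losses at prices $c_t\ge0$, and penalties proportional to $1/w_m$ for low EV hosting levels.

**Proposition 2:** If D1 holds, (10) is a geometric program of polynomial size with the same optimal value as PLAN. If $(\xi,x)$ is optimal for (10), then $(\xi,x^*(\xi))$ is globally optimal for PLAN.

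*Proof:* By Lemma 1, a feasible point of PLAN is feasible for (10) at the same cost. A feasible point $(\xi,x)$ of (10) yields the feasible point $(\xi,x^*(\xi))$ of PLAN. Its cost is no larger, because $\ell^*\le\ell$. This proves the claims on optimality.

To take logarithms, go from the leaves to the root and delete each current whose polynomial $|F_i|^2$ has become identically zero. In every load flow solution the deleted currents vanish and the others are positive, so nothing is lost. Divide each remaining inequality of $H\le x$ by its right side, and split each maximum into two inequalities. All constraints are then posynomial, and each has polynomially many terms. ∎

Given a strictly feasible point, interior-point methods solve a bounded GP to any relative accuracy in polynomially many arithmetic operations, and their iterates are feasible [13], [16].

The convexity also extends to uncertain data. Let some coordinates of $(\rho,w)$ be multiplied by random factors $e^{\omega_k}$, and denote the result by $\xi e^\omega$. The regulators adapt to the outcome.

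**Proposition 3:** Let D1 hold and let $\omega$ have a log-concave density. Then $\Pr[\xi e^\omega\in\mathcal R]$ is a log-concave function of $\log\xi$. In particular, a lower bound on the probability that all AC limits hold together is a convex constraint in $\log\xi$.

*Proof:* By Proposition 1, the indicator of the event is log-concave in $(\log\xi,\omega)$. So is its product with the density. Prékopa's theorem [17] states that integrating a log-concave function over some of its variables leaves a log-concave function. Integrate over $\omega$. ∎

This covers jointly log-normal demands with arbitrary correlations, and independent gamma or Weibull demands.

### B. Necessity of the Proposed Condition

**Proposition 4:** Consider one scenario and no regulators. Suppose that every line $h$ has $\hat F_{hm}\ne0$ for some $m$. The following are equivalent.

1. D1 holds.
2. $\mathcal R$ is log-convex.
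3. $\mathcal R$ is down-closed.

If D1 fails, statements 2 and 3 already fail in the variables $(\rho,w)$ for suitable fixed ratings.

*Proof:* Statement 1 implies the others by Proposition 1. Suppose that D1 fails at line $i$.

*Solutions for small impedances.* Fix $w^0\ge0$. At $(\rho,w)=(0,w^0)$, equations (3)–(5) have the unique solution

$$v_h=v_0,\qquad\ell_h=|\hat F_h|^2/v_0,\qquad\text{where }\hat F_h=\sum_mw^0_m\hat F_{hm}.$$

The Jacobian in $(v,\ell)$ is triangular and nonsingular there. The implicit function theorem gives a smooth solution for nearby $(\rho,w)$, strictly within the voltage limits.

Near $(0,w^0)$, this is the only solution within those limits. Indeed, $\ell_h\le|F_h|^2/\underline v_h$ bounds all such solutions, by induction from the leaves. As $(\rho,w)\to(0,w^0)$, they must therefore converge to the solution above, and local uniqueness applies.

*A negative derivative.* Equations (4) and (5) imply $\ell_iv_{\pi(i)}=|F_i+z_i\ell_i|^2$. Also, $v_{\pi(i)}=v_0$ as long as all impedances outside the subtree $\mathcal N_i$ vanish. Hence, at $(0,w^0)$ and for $k\in\mathcal K_h$, $h\in\mathcal N_i$,

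$$\frac{\partial\ell_i}{\partial\rho_k}=\frac{2|\hat F_h|^2}{v_0^2}\,\mathrm{Re}(\bar u_k\hat F_i),\qquad\frac{\partial\ell_i}{\partial w_{m'}}=\frac2{v_0}\,\mathrm{Re}\big(\overline{\hat F_{im'}}\,\hat F_i\big).\tag{13}$$

The $u_k$ all lie in one quadrant, so an obtuse pair in (8) contains some $\hat F_{im}$. Choose $w^0>0$ close to the $m$th unit vector and such that every $\hat F_h$ is nonzero. This is possible because each equation $\hat F_h=0$ defines a proper subspace. The derivative in (13) that belongs to the other member of the pair is then negative.

By continuity, it is also negative at a nearby point $\zeta^1=(\rho,w)$ with positive coordinates. Reduce the corresponding coordinate slightly to obtain $\zeta^2$. Then $\ell_i(\zeta^2)>\ell_i(\zeta^1)$. Choose $1/a_i$ strictly between these values, and make all other ratings large. Now $\zeta^1$ is feasible, while a neighborhood of $\zeta^2$ is infeasible. Statement 3 fails.

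*Failure of log-convexity.* Keep these ratings. The first step with $w^0=0$ shows that all points below some $\zeta^0>0$ are feasible. Write $Y^r=\log\zeta^r$. Then $Y^2=Y^1-\gamma e$, where $\gamma>0$ and $e$ is a coordinate vector. For $0<\theta<1$, both $Y^1$ and $Y^0-(\gamma/\theta)e$ are logarithms of feasible points. Their convex combination is

$$(1-\theta)Y^1+\theta\big(Y^0-(\gamma/\theta)e\big)=Y^2+\theta(Y^0-Y^1),$$

which is infeasible for small $\theta$. Statement 2 fails. ∎

### C. Discussion on Conditions A1, C1 and D1

Condition A1 of [5] requires every node except the root to consume active and reactive power. If all patterns satisfy A1, then D1 holds for arbitrary resistances and reactances.

Condition C1 of [5] has two parts. The first is $\mathrm{Re}(\bar z_h\hat S_i)\le0$ for all lines $h$ strictly below line $i$, where $\hat S_i=-\hat F_i$. The second is an upper bound on the linearized voltage. For a single pattern, D1 asks for the first part in every impedance direction, and also for $h=i$. This last inequality implies the second part. Proposition 4 thus shows that the sign condition of [5], extended to the line itself, characterizes log-convexity of the design region.

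D1 admits some reverse flow. For a single pattern and impedance directions between $20^\circ$ and $60^\circ$, the lossless flows may have any angle between $-30^\circ$ and $110^\circ$. Simultaneous reverse active and reactive flow is excluded on any line with impedance in its subtree. No bound on the loading is needed.

The two relaxations are complementary. The SOCP of [5] fixes the network and allows linear energy requirements on EV charging. The GP frees the network, but a lower bound on a sum of demand levels is not a posynomial constraint and is not covered.

## IV. AC PLANNING WITH DISCRETE EQUIPMENT

In this section the variable coordinates of $\xi$ are partitioned into *assets*. An asset may be the impedance and ratings of a line, the range of a regulator, or a demand level that can be reduced by contract. Asset $e$ has finitely many options $o$, with coordinate vectors $A_{eo}$ and prices $p_{eo}$.

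### A. Selection from a Catalog

Assume that all $A_{eo}$ and $p_{eo}$ are positive, and that each asset has a strongest option, whose vector lies below all the others. The cost is the total price plus the cost of losses.

For a probability vector $\lambda$ on the options of asset $e$, put

$$A_e(\lambda)=\prod_oA_{eo}^{\lambda_o},\qquad p_e(\lambda)=\prod_op_{eo}^{\lambda_o}.\tag{14}$$

Let $\kappa\ge1$ be the least number such that, for all $e$ and $\lambda$, some option satisfies

$$A_{eo}\le A_e(\lambda),\qquad p_{eo}\le\kappa\,p_e(\lambda).\tag{15}$$

Substituting (14) into (10) gives a *catalog relaxation*. It is a GP in convex form, with variables $\lambda$ and $\log x$.

**Proposition 5:** Let D1 hold. The optimal value of the catalog relaxation is a lower bound on the discrete optimum. Any feasible point of cost $C$ can be rounded to an AC-feasible catalog design of cost at most $\kappa C$. Hence, given a strictly feasible point, a $(1+\varepsilon)\kappa$-approximation is found in polynomially many arithmetic operations.

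*Proof:* Catalog designs correspond to unit vectors $\lambda$, so Lemma 1 gives the lower bound. For each asset, choose the cheapest option with $A_{eo}\le A_e(\lambda)$. By (15), the total price grows by a factor of at most $\kappa$.

The new design satisfies $\xi'\le\xi$, so the same $x$ remains feasible in (10). By Lemma 1, $x^*(\xi')\le x$ is a load flow solution that meets all limits. Neither the resistances nor the currents have increased, so neither has the cost of losses. ∎

The factor $\kappa$ is often just the step between neighboring prices. Suppose that, across the options of an asset, each coordinate of $\log A_{eo}$ is a convex nonincreasing function of $\log p_{eo}$. By Jensen's inequality, the cheapest option with price at least $p_e(\lambda)$ satisfies $A_{eo}\le A_e(\lambda)$. Thus $\kappa$ is at most the largest ratio of consecutive prices.

As an illustration, take cross sections $\chi=50,70,95,120,150,185,240$ mm². Let the resistance be proportional to $1/\chi$, the reactance constant, the ampacity proportional to $\chi^{0.6}$, and the price proportional to $100+\chi$. The convexity assumption holds, and $\kappa\le340/285<1.2$ for any number of lines and scenarios.

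### B. Reinforcement of an Existing Network

Existing equipment is free, so Proposition 5 does not apply to reinforcement. A second property of the series (11) covers this case.

Let $\xi^0$ be the existing design. It may violate (7), but it is assumed to have a load flow solution in every scenario. By Lemma 1, $x^*(\xi)$ then exists for all designs $\xi\le\xi^0$.

A function $\phi$ is *supermodular* if $\phi(\xi\wedge\xi')+\phi(\xi\vee\xi')\ge\phi(\xi)+\phi(\xi')$, where $\wedge$ and $\vee$ are the componentwise minimum and maximum.

**Lemma 2:** If D1 holds, every component of $x^*(\xi)$ and of $g(\xi,x^*(\xi))$ is nondecreasing and supermodular on the designs $\xi\le\xi^0$.

*Proof:* Let $\mathcal M$ be the class of nonnegative, nondecreasing, supermodular functions. It contains the coordinates and the nonnegative constants, and it is closed under sums and finite pointwise limits.

At the points $\xi\wedge\xi'$, $\xi$, $\xi'$ and $\xi\vee\xi'$, a member of $\mathcal M$ takes values $q$, $q+\alpha$, $q+\beta$ and at least $q+\alpha+\beta$, with $q,\alpha,\beta\ge0$. For the product of two members, the supermodular inequality therefore holds with slack at least $\alpha\beta'+\alpha'\beta\ge0$. For a nonnegative, nondecreasing, convex function $\psi$,

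$$\psi(q)+\psi(q+\alpha+\beta)\ge\psi(q+\alpha)+\psi(q+\beta).$$

So $\mathcal M$ is also closed under products and under composition with $\psi$, including a maximum with a nonnegative constant.

Under D1, $H$ and $g$ are built from these operations alone. All iterates (11) therefore lie in $\mathcal M$, and so do their limits. ∎

In physical terms, upgrades have diminishing returns for every current and every reciprocal voltage of the exact AC model.

Assume that the options of each asset form a componentwise decreasing chain starting from the existing one, and that upgrades have arbitrary positive prices. For a set $X$ of upgrades, let $\xi(X)$ use the strongest option of each asset in $X$, or the existing option if there is none. Fix a margin $\varepsilon\in(0,1)$ and define

$$\Phi(X)=\sum_j\max\big\{0,\ g_j\big(\xi(X),x^*(\xi(X))\big)-1+\varepsilon\big\}.\tag{16}$$

Let $C_\varepsilon$ be the least price of a design with all $g_j\le1-\varepsilon$, and assume that one exists.

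The greedy rule starts from $X=\emptyset$. While $\Phi(X)>\varepsilon$, it adds the upgrade with the largest decrease of $\Phi$ per unit price. With $M$ upgrades it evaluates $O(M^2T)$ load flows, which are taken to be exact.

**Proposition 6:** Under D1 and the assumptions of this subsection, the greedy rule returns an AC-feasible design. If it buys anything, its price is at most

$$\big(1+\ln(\Phi(\emptyset)/\varepsilon)\big)\,C_\varepsilon.\tag{17}$$

*Proof:* The chain structure gives $\xi(X\cup Y)=\xi(X)\wedge\xi(Y)$ and $\xi(X\cap Y)\ge\xi(X)\vee\xi(Y)$. By Lemma 2 and the closure properties in its proof, $\Phi$ is a nonincreasing supermodular set function.

The rest is the covering argument of Wolsey [18]. Let $X^*$ attain $C_\varepsilon$, so that $\Phi(X^*)=0$. Then

$$\sum_{o\in X^*}\big[\Phi(X)-\Phi(X\cup\{o\})\big]\ge\Phi(X)-\Phi(X\cup X^*)=\Phi(X).$$

Some upgrade therefore decreases $\Phi$ by at least $\Phi(X)/C_\varepsilon$ per unit price. A greedy step from $\Phi$ to $\Phi'$ thus costs at most $C_\varepsilon(\Phi-\Phi')/\Phi$.

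This is at most $C_\varepsilon$ for the last step, and at most $C_\varepsilon\ln(\Phi/\Phi')$ for each earlier step. The earlier steps end above $\varepsilon$, so summation gives (17). At termination $\Phi\le\varepsilon$, which forces every $g_j\le1$. ∎

## V. CASE STUDIES OF COMPUTATIONAL LIMITS

One family of star networks, solved in closed form, shows that the guarantees above are essentially the best possible. AC feasibility on trees was already known to be NP-hard [19], but there the difficulty lies in choosing the operating point. Here every load flow is explicit, and the difficulty lies in the design.

### A. Grid Data

Take $v_0=1$, voltage limits of $\pm5\%$, no regulators, one pattern with $w=1$, and $u=(3+4\mathrm j)/5$. A line of zero impedance joins the root to a hub with $N$ leaves. Its current rating is $L=3N$, and no other rating is imposed. The line to leaf $i$ has impedance $\rho_iu$.

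Suppose that a leaf has demand $pu$ with $p>0$. By (4) and (5), its voltage magnitude $V$ satisfies $V(1-V)=\rho p$, and its line draws the power $(p/V)u$ from the hub. The voltage limit excludes the smaller root.

Parametrize the admissible impedances by $\mu\in[2.02,\,2.05]$:

$$\rho=\alpha(1-\alpha),\qquad\alpha=\frac{\mu-2}{\mu^2-2}.$$

Then $\rho$ increases with $\mu$. For $p=1$ and $p=2$, the voltages are $1-\alpha$ and $1-\mu\alpha$. They exceed $0.977$ and $0.953$, respectively. The corresponding values of $p/V$ are

$$J_1=\frac{\mu^2-2}{\mu^2-\mu},\qquad J_2=\frac{\mu^2-2}{\mu-1}.$$

Both increase with $\mu$, and so does

$$\frac{dJ_2}{dJ_1}=\frac{\mu^2\big((\mu-1)^2+1\big)}{2-(\mu-2)^2}.$$

Hence $J_2$ is a strictly convex function of $J_1$.

Let $[J_p^-,J_p^-+\delta_p]$ be the range of $J_p$. Its endpoints are rational constants. Write

$$J_1=J_1^-+\delta_1\theta,\qquad J_2=J_2^-+\delta_2\varphi(\theta),\qquad\theta\in[0,1].$$

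Then $\varphi(\theta)\le\theta$, with equality only at 0 and 1. A line is called *thick* if $\theta=0$ and *thin* if $\theta=1$.

### B. Scenario Data

*Load scenario $(U,B)$.* Here $U$ is a set of leaves and $0\le B\le|U|$. The leaves in $U$ have demand $u$, and the others have none. The hub has demand $(L-|U|J_1^--\delta_1B)u$. All nodes consume, so D1 holds. The flow into the hub is $\big(L+\delta_1(\sum_{U}\theta_i-B)\big)u$, and the scenario is feasible exactly when

$$\sum_{i\in U}\theta_i\le B.\tag{18}$$

*Export scenario $B$.* Here $0\le B\le N$. Every leaf has demand $2u$, and the hub generates $(L+NJ_2^-+\delta_2B)u$. D1 fails on the line to the hub only. The flow on that line is $\big(-L+\delta_2(\sum_i\varphi(\theta_i)-B)\big)u$, and the scenario is feasible exactly when

$$\sum_i\varphi(\theta_i)\ge B.\tag{19}$$

### C. Results

**Proposition 7:** Fix a rational $\kappa>1$ and any $\eta>0$.

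1. Catalog selection is NP-hard to approximate within a factor $\kappa-\eta$. This holds even when all nodes consume and each asset has two options with price ratio $\kappa$.
2. Reinforcement is NP-hard to approximate within a factor $(1-\eta)\ln T$. This holds even when all nodes consume, $C_\varepsilon$ equals the optimal price, and $\Phi(\emptyset)/\varepsilon\le3T$.
3. If D1 may fail on one line in one scenario, deciding feasibility of PLAN is strongly NP-hard. This holds both for intervals of impedances and for two-option catalogs.

*Proof:* With thick and thin lines only, the load scenario $(U,|U|-\tfrac12)$ is feasible exactly when $U$ contains a thick line.

*Part 1.* Dinur, Guruswami, Khot and Regev [20] proved the following for all $k\ge3$ and $\gamma>0$. Given a $k$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish whether some vertex cover has weight at most $1/(k-1)+\gamma$, or every vertex cover has weight at least $1-\gamma$.

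Take a leaf for each vertex, and the scenario $(U,|U|-\tfrac12)$ for each hyperedge $U$. A thin line costs the weight of its vertex, a thick line costs $\kappa$ times as much, and losses are free. A design is feasible exactly when its thick lines form a vertex cover. If that cover has weight $W$, the design costs $1+(\kappa-1)W$.

The ratio between the two cases tends to $\kappa$ as $k\to\infty$ and $\gamma\to0$. The all-thick design meets every limit with slack, and a small perturbation of it supplies the strictly feasible point required in Proposition 5.

*Part 2.* Set cover with $T$ elements is NP-hard to approximate within $(1-\eta)\ln T$ [21]. Take a leaf for each set. For each element, use the scenario $(U,|U|-\tfrac12)$, where $U$ lists the sets containing it. All existing lines are thin, and each upgrade costs one. Feasible reinforcements are exactly the set covers.

Put $\nu=\delta_1/(2L)<0.003$ and $\varepsilon=1-(1-\nu)^2$. Under any cover, the current into the hub is at most $L(1-\nu)$. Also, $\underline v_iy_i<0.95$ for every design. Every cover therefore has margin $\varepsilon$. In the existing network the current is $L(1+\nu)$ in each scenario, so $\Phi(\emptyset)=4\nu T\le3T\varepsilon$.

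*Part 3.* It is NP-hard to decide whether a graph has an independent set of size $K$ [22]. Take a leaf for each vertex, and use these scenarios:

- the load scenario $(U,1)$ for each edge $U$;
- the load scenario with all leaves and $B=K$;
- the export scenario $K$.

By (18) and (19), a feasible design satisfies

$$K\le\sum_i\varphi(\theta_i)\le\sum_i\theta_i\le K.$$

Every $\theta_i$ is therefore 0 or 1, and the thin lines form an independent set of size $K$. Conversely, such a set gives a feasible design. All numerators and denominators in the instance are polynomially bounded. ∎

## VI. CONCLUSION

Under D1, the AC branch flow equations of a balanced radial network form a polynomial system with nonnegative coefficients. Continuous sizing over any number of scenarios is then solved exactly by a geometric program. For one scenario without regulators and with flow on every line, D1 is also necessary for the underlying log-convexity. For discrete equipment, rounding and greedy reinforcement give AC-feasible designs with essentially optimal approximation factors, under the assumptions of Section IV.

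Allowing one scenario with simultaneous active and reactive export makes feasibility strongly NP-hard. An exact polynomial-time method for such scenarios therefore needs further assumptions, unless P = NP. Unbalanced networks, the choice of topology, and sizing jointly with flexible EV energy schedules are not covered and are left for future work.
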